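\documentclass[aps,pre,preprint,amsmath,amssymb]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ZA}{Z_{\mathcal A}}
\newcommand{\ZC}{Z_{\mathcal C}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Shannon capacity sets the limit of robust coexistence in a birth-death model of fluctuating commons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At constant availability, $d$ shared resources hold at most $d+1$ strategies in equilibrium unless payoffs are finely tuned. Fluctuations can break this limit, which raises the question of what replaces it. We answer this question for infinite-population birth-death dynamics with environmental feedback, exponential fitness, payoffs linear in resource availability, and independent Gaussian fluctuations redrawn at every birth. Suppose that the mean-square extraction per resource is at most one, and that coexistence must survive every change of the baseline payoffs up to a fixed size. We prove that the largest community then has $(1+s^2k^2)^{d/2+o(d)}$ strategies as $d\to\infty$, for every selection intensity $s>0$ and noise amplitude $k>0$. The exponent is the Shannon capacity of a Gaussian channel. Every coexistence equilibrium is linearly stable, and it is globally attracting when the feedback is slow. We also compute the diversity exponent of an exponentially large random pool with spherical traits and Gaussian baseline payoffs, and find that it is positive at every positive noise amplitude.
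\end{abstract}

\maketitle

\section{Introduction}

In games with environmental feedback, strategies change a common resource and the resource changes their payoffs \cite{weitz,tilman}. This loop can produce an oscillatory tragedy of the commons \cite{weitz}. Chen, Guan and Wu \cite{chen} recently showed that zero-mean fluctuations in resource availability can damp the oscillations. They treat two strategies and one resource, and obtain a local stability criterion from the weak-selection equation of Wang, Su, Wang and Plotkin \cite{wang}. Their result suggests a broader question: how much coexistence can fluctuating availability sustain?

Without fluctuations, the competitive exclusion principle bounds the number of types at a robust equilibrium by the number of limiting factors \cite{hardin,levin}. It has long been known that fluctuations evade this bound \cite{levins,armstrong,huisman}. The mechanism at work in birth-death dynamics is the storage effect of the lottery model, which can maintain arbitrarily many species for suitable parameters \cite{cw,chesson}. Closely packed types, however, coexist only in a narrow parameter range, so a meaningful limit must refer to a tolerance \cite{meszena,barabas}. More recently, Bloxham, Lee and Gore \cite{bloxham} identified exponentially many temporal niches under sequential resource use, and Al-Hiyasat \emph{et al.}\ \cite{alhiyasat} found unbounded diversity in large noisy metacommunities. To our knowledge, matching upper and lower bounds on the exponential growth of robust richness with the number of fluctuating resources have not been obtained.

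Here we obtain such bounds for the extension of the donation game of Ref.~\cite{chen} to many strategies and $d$ resources, with Gaussian white noise and bounded mean-square extraction. We use the exact infinite-population drift at arbitrary selection intensity. For any fixed tolerance in the baseline payoffs, the limit $d+1$ is replaced by $e^{Cd+o(d)}$, where $C=\frac12\ln(1+s^2k^2)$ is Shannon's capacity formula \cite{shannon}. The environmental fluctuations play the role of the signal. The upper bound rests on a comparison inequality which shows that competition cannot make the niches of a community easier to distinguish than shifted Gaussians. The lower bound turns an error-correcting code into a community.

\section{Methods}

\subsection{Individual-based model}

A well-mixed population of $N$ individuals uses $S$ strategies, with frequencies $x=(x_1,\dots,x_S)$, and shares $d$ resources with abundances $n\in[0,1]^d$. Strategy $i$ has a baseline payoff $a_i$ and a vector $c_i\in\R^d$ of net extraction rates, in which negative entries describe restoration. A \emph{community} is a list $(a_i,c_i)_{i\le S}$ whose vectors $c_i$ are distinct and span $\R^d$.

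At each step the availability is $\tilde n=n+k\xi$, where $\xi$ is a fresh standard Gaussian vector. Payoffs and resources obey
\begin{equation}\label{eq:model}
\pi_i=a_i+\sum_{\mu}c_{i\mu}\big(\tilde n_\mu-\tfrac12\big),\qquad
\dot n_\mu=-\varepsilon\,n_\mu(1-n_\mu)\sum_i x_ic_{i\mu}.
\end{equation}
A parent is chosen with probability proportional to $e^{s\pi_i}$, and its offspring replaces a uniformly chosen individual. A step takes time $1/N$. Unless stated otherwise, $s,k,\varepsilon>0$.

The donation game of Ref.~\cite{chen}, with dilemma strength $r$ and restoration rate $\theta$, is the case $d=1$, $a_C=a_D$, $c_D=2r/(1+\theta)$ and $c_C=-\theta c_D$. This identification drops a payoff term common to both strategies and rescales $\varepsilon$.

\subsection{Deterministic dynamics and robustness}

Put $K=sk$, $\alpha_i=sa_i$, $b_i=Kc_i$ and $m_\mu=(n_\mu-\frac12)/k$. The fitness, the mean fitness and the probability that the parent has strategy $i$ are
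\begin{equation}
W_i=e^{\alpha_i+b_i\cdot(m+\xi)},\qquad Z=\sum_jx_jW_j,\qquad P_i=\frac{x_iW_i}{Z}.
\end{equation}
As $N\to\infty$, the frequencies follow their mean drift on bounded time intervals \cite{benaim}:
\begin{equation}\label{eq:x}
\dot x_i=p_i-x_i,\qquad p_i=\E P_i .
\end{equation}
Here $\E$ averages over $\xi$. All results below concern the system of Eqs.~\eqref{eq:model} and \eqref{eq:x}.

A state is \emph{interior} if every $x_i>0$ and every $n_\mu\in(0,1)$. A community is \emph{$\delta$-robust} if it has an interior fixed point whenever $\alpha$ is replaced by any $\alpha'$ with $\max_i|\alpha_i'-\alpha_i|\le\delta$.

For $k=0$, an interior fixed point requires all payoffs to be equal. This confines $(a_i)$ to a subspace of dimension at most $d+1$, so a robust community has $S\le d+1$.

\section{Results and discussion}

We state and interpret the results in this section and prove them in the Appendices.

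\subsection{Fixed points}

A fixed point is \emph{saturated} if no absent strategy can invade and no resource is pushed away from the boundary. Explicitly,
\begin{equation}\label{eq:sat}
\E[W_i/Z]\le1\ \text{ for all } i,\quad\text{with equality if }x_i>0,
\end{equation}
and $n_\mu=0$ whenever $\sum_ix_ic_{i\mu}>0$, while $n_\mu=1$ whenever $\sum_ix_ic_{i\mu}<0$. Interior fixed points are saturated.

\begin{theorem}\label{th:stab}
Every community has a saturated fixed point, and all such points have the same composition $x^*$. There is $\varepsilon_0>0$, depending on the community, $s$ and $k$, such that $x(t)\to x^*$ from every interior initial state when $\varepsilon<\varepsilon_0$. If an interior fixed point exists, it is unique and linearly asymptotically stable for every $\varepsilon>0$, and it attracts all interior states when $\varepsilon<\varepsilon_0$.
\end{theorem}

Thus the damping found in Ref.~\cite{chen} for the donation game holds for any number of strategies and resources and any selection intensity. The remaining question is when an interior fixed point exists.

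Without a tolerance there is no limit on $S$. Take any positive $x$ with $\sum_ix_ic_i=0$. The function $\E\ln\sum_ie^{z_i+b_i\cdot\xi}-x\cdot z$ is coercive modulo constant shifts of $z$, so it has a minimizer. With $\alpha_i=z_i-\ln x_i$, the state with composition $x$ and $m=0$ is then a fixed point.

\subsection{An exclusion principle for fluctuating resources}

Define the \emph{niche number} of a community by
\begin{equation}
\cN=\E\max_i e^{b_i\cdot\xi-|b_i|^2/2}.
\end{equation}
It lies between $1$ and $S$. The ratio $\cN/S$ is the best probability of identifying a uniformly chosen strategy $i$ from the observation $b_i+\xi$. In geometry and coding theory, this quantity is known as the Wills functional or the Shtarkov integral \cite{mourtada}.

\begin{theorem}\label{th:excl}
Let $\delta>0$ and $\rho=\max_i|b_i|$. Every $\delta$-robust community satisfies
\begin{equation}\label{eq:excl}
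S\le 2d+\cN\left(2+\frac{8\rho^2+\ln 2S}{\delta}\right).
\end{equation}
\end{theorem}

This bound holds for every $d$ and every arrangement of the extraction vectors. It is a quantitative form of limiting similarity: strategies can coexist robustly only if they can be told apart through Gaussian noise with a probability that is not too small.

\subsection{Capacity of the commons}

Let $S_d(\delta)$ be the largest size of a $\delta$-robust community on $d$ resources with $|c_i|^2\le d$ for all $i$. Our main result determines its exponential growth rate.

\begin{theorem}\label{th:cap}
For all fixed $s,k,\delta>0$,
\begin{equation}
\lim_{d\to\infty}\frac1d\ln S_d(\delta)=C:=\frac12\ln\big(1+s^2k^2\big).
\end{equation}
\end{theorem}

The limit does not depend on the tolerance. At any rate below $C$, there are communities that withstand an arbitrarily large fixed $\delta$ once $d$ is large. At any rate above $C$, the proof shows that the tolerance of every community is exponentially small in $d$. By Theorem~\ref{th:stab}, all the equilibria counted here are stable.

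This effect is absent from the weak-selection equation of Refs.~\cite{chen,wang}. In the present model that equation adds $\frac12|b_i-\bar b|^2$ to the scaled payoff of strategy $i$, where $\bar b=\sum_jx_jb_j$. The feedback enforces $\bar b=0$ at an interior fixed point, so the correction only shifts the baselines and the bound $S\le d+1$ remains. The additional diversity comes from the higher orders of Eq.~\eqref{eq:x}.

\subsection{Random pools}

The communities used to prove Theorem~\ref{th:cap} are designed, and most of their strategies are rare. Exponential diversity also arises without design, even when it is measured by the entropy $H(x)=-\sum_ix_i\ln x_i$, which discounts rare strategies.

\begin{theorem}\label{th:pool}
Fix $s,k,\gamma,\sigma_a>0$ and let $S=\lfloor e^{\gamma d}\rfloor$. Draw each $c_i$ uniformly from the sphere $|c|^2=d$ and each $a_i$ from the centered Gaussian law of variance $\sigma_a^2d$, all independently. Let $R^*\in(0,\gamma)$ be the unique maximizer on $[0,\gamma]$ of
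\begin{equation}
F(R)=s\sigma_a\sqrt{2(\gamma-R)}+sk\sqrt{1-e^{-2R}}-R .
\end{equation}
As $d\to\infty$, the saturated fixed points satisfy, in probability,
\begin{equation}
\frac{H(x^*)}{d}\to R^*,\qquad \frac1d\sum_\mu\big(n^*_\mu-\tfrac12\big)^2\to0 .
\end{equation}
\end{theorem}

At least $e^{R^*d-o(d)}$ strategies therefore survive, although their baseline payoffs are widely spread and obey no trade-off. Almost all resources settle near half of their maximal abundance. The equation $F'(R^*)=0$ gives $R^*\sim s^2k^2/2\sim C$ as $s\to0$ with the other parameters fixed. Under weak selection, a random pool thus reaches the capacity exponent to leading order.

\subsection{Mechanism and discussion}

At an interior fixed point, $f_i=W_i/Z$ has mean one. It is the density, relative to the Gaussian law, of the environments in which strategy $i$ is born, and so it describes the temporal niche of that strategy. The quantity $\E[P_if_i]$ is the share of births that $i$ wins within its own niche. It measures how strongly the strategy limits itself. When this share is small, a slight change of baseline payoff changes the frequency by a large factor, and the $d$ resources can compensate in only $d$ directions. Robustness therefore requires that the environment largely identify the parent, on an exponential scale, which is a decoding problem.

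The channel in this problem is not fixed in advance, because the community shapes its own niches through $Z$. Lemma~\ref{le:comp} in Appendix~\ref{app:upper} shows that this freedom gives no advantage. The best case is that of constant $Z$, in which the niches are Gaussians centered at the points $b_i$. Our construction approaches this case by letting a few abundant strategies control $Z$.

Three restrictions deserve emphasis. First, the limit $N\to\infty$ is taken before $d\to\infty$, and exponentially many strategies require an exponentially large population. Second, the noise is white and payoff differences depend on other individuals only through the resources. Colored noise and general matrix games are not covered. Third, global convergence is proved only for slow feedback, with no claim that $\varepsilon_0$ or the convergence rate is uniform in $d$.

\section{Conclusion}

We have determined the exponential order of the richness that fluctuating availability can sustain in a birth-death model of the commons. With Gaussian white noise, bounded mean-square extraction and a fixed payoff tolerance, each added resource asymptotically multiplies the maximal richness by $\sqrt{1+s^2k^2}$ on geometric average. Without noise, it raises the exclusion bound by one. The fluctuations that damp strategy-resource oscillations thus also create niches, and their number is governed by a coding theorem.

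\appendix

\section{Fixed points and their stability}\label{app:stab}

In this Appendix we prove Theorem~\ref{th:stab}. Let $B$ be the $S\times d$ matrix with rows $b_i$, and let $\rho=\max_i|b_i|$.

\subsection{Saddle points}

Define $U(x,m)=\E\ln Z$. The ratios $W_i/Z\le\max_jW_i/W_j$ have moments of all orders, so $U$ is smooth up to the boundary of the simplex. We have
\begin{equation}
\partial_{x_i}U=\E[W_i/Z],\qquad \sum_ix_i\,\partial_{x_i}U=1,\qquad \nabla_mU=B^Tp .
\end{equation}
The Hessian in $x$ is $-\E[WW^T/Z^2]$. It is negative definite because distinct exponentials are linearly independent. The Hessian in $m$ is the mean covariance of $b_i$ under the weights $P_i$, so it lies between $0$ and $\rho^2I$.

By the minimax theorem, $U$ has a saddle point (a maximum in $x$ and a minimum in $m$) on the product of the simplex with any compact box. Maximality in $x$ is equivalent to Eq.~\eqref{eq:sat}, and it implies $p=x$ and $\nabla_mU=B^Tx$. For the box $|m_\mu|\le1/(2k)$, the saddle points are therefore exactly the saturated fixed points. Saddle points form a product set, so strict concavity makes $x^*$ unique.

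At an interior fixed point $B^Tx^*=0$, so the vectors $b_i$ span $\R^d$ affinely. Then $U(x^*,\cdot)$ is strictly convex, and $m^*$ is unique too.

\subsection{Jacobian of the interior fixed point}

At an interior fixed point $(x,m)$, put $X=\operatorname{diag}(x)$, $\tilde B=X^{1/2}B$ and
\begin{equation}
G_{ij}=\frac{\E[P_iP_j]}{\sqrt{x_ix_j}} .
\end{equation}
For $v=X^{1/2}w\neq0$,
\[
0<v^TGv=\E\Big(\sum_iP_iw_i\Big)^2\le\E\sum_iP_iw_i^2=|v|^2,
\]
with equality only for constant $w$. Also $G\sqrt x=\sqrt x$. Hence $0\prec G\prec I$ on the invariant subspace $\mathcal E=\{\sqrt x\}^\perp$. The map $\tilde B$ is injective, and its range lies in $\mathcal E$.

The vector $p$ is a function of $z_j=\ln x_j+\alpha_j+b_j\cdot m$, with Jacobian $X^{1/2}(I-G)X^{1/2}$. Writing $y=X^{-1/2}\Delta x\in\mathcal E$, we obtain the linearization
\begin{equation}\label{eq:lin}
\dot y=-Gy+(I-G)\big(X^{1/2}\Delta\alpha+\tilde B\Delta m\big),\qquad
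\Delta\dot m=-D\tilde B^Ty ,
\end{equation}
where $D$ is diagonal and positive. For $\Delta\alpha=0$, with inverses taken on $\mathcal E$,
\[
\frac{d}{dt}\Big[y^T(I-G)^{-1}y+\Delta m^TD^{-1}\Delta m\Big]=-2y^T(I-G)^{-1}Gy .
\]
The right side is negative unless $y=0$. A solution with $y\equiv0$ has $\tilde B\Delta m=0$ and so vanishes. By LaSalle's principle, all eigenvalues have negative real parts.

\subsection{Global convergence}

Fix a saddle point $(x^*,m^*)$ and put
\[
q=B^Tx^*,\qquad \Gamma(x,m)=U(x^*,m)-U(x,m^*).
\]
Strong concavity on the compact simplex bounds $U(x^*,m^*)-U(x,m^*)$ below by a positive multiple of $|x-x^*|^2$. Since $U(x^*,\cdot)$ is convex on $\R^d$ with a $\rho^2$-Lipschitz gradient,
\[
U(x^*,m)-U(x^*,m^*)\ge q\cdot(m-m^*)+\frac{|\nabla_mU(x^*,m)-q|^2}{2\rho^2}.
\]
Moreover, $\nabla_mU$ is Lipschitz in $x$, and each $q_\mu(m_\mu-m_\mu^*)$ is nonnegative. Thus, for some $\kappa_1>0$,
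\begin{equation}\label{eq:gap}
\Gamma\ge\kappa_1\Big(|x-x^*|^2+|B^Tp-q|^2+\sum_\mu|q_\mu|\,|m_\mu-m_\mu^*|\Big).
\end{equation}

Let $v_\mu=\ln[n_\mu/(1-n_\mu)]$, $\phi(v)=k^{-1}\ln[2\cosh(v/2)]$ and $\bar\varepsilon=\varepsilon/K$. Then $m_\mu=\phi'(v_\mu)$ and $\dot v=-\bar\varepsilon B^Tx$. The shifted variable $w=v-\bar\varepsilon B^Tx$ obeys $\dot w=-\bar\varepsilon B^Tp=-\bar\varepsilon\nabla_mU$. Consider
\[
V=-\sum_ix_i^*\ln x_i+\frac1{\bar\varepsilon}\sum_\mu\big[\phi(w_\mu)-m_\mu^*w_\mu\big].
\]
This function is nonnegative because $\phi(w)\ge|w|/(2k)$. The derivative of its first term is
\[
1-\E\frac{Z(x^*,m)}{Z(x,m)}\le U(x,m)-U(x^*,m).
\]
By convexity, $-(m-m^*)\cdot\nabla_mU\le U(x,m^*)-U(x,m)$. Therefore
\begin{equation}\label{eq:Vdot}
\dot V\le-\Gamma+\sum_\mu\big[\phi'(v_\mu)-\phi'(w_\mu)\big](B^Tp)_\mu .
\end{equation}

Let $\bar\varepsilon\le1$. Since $|(\ln\phi'')'|\le1$, the $\mu$th term of the sum is at most
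\[
\bar\varepsilon e^{\rho}\,\phi''(v_\mu)\,|(B^Tx)_\mu|\,|(B^Tp)_\mu| .
\]
If $q_\mu=0$, this is at most a constant times $\bar\varepsilon|x-x^*|\,|B^Tp-q|$. If $q_\mu\ne0$, then $n_\mu^*\in\{0,1\}$ and $\phi''(v_\mu)=n_\mu(1-n_\mu)/k\le|m_\mu-m_\mu^*|$. By Eq.~\eqref{eq:gap}, the sum in Eq.~\eqref{eq:Vdot} is at most a constant times $\bar\varepsilon\Gamma$.

For small $\varepsilon$ we get $\dot V\le-\Gamma/2$, so $\Gamma$ is integrable in time. It is also Lipschitz in time, so $\Gamma\to0$ and $x\to x^*$. If the fixed point is interior, strict convexity of $U(x^*,\cdot)$ gives $m\to m^*$. This proves Theorem~\ref{th:stab}.

\section{Upper bound on richness}\label{app:upper}

From here on we use two standard facts about the Gaussian law. The first is the shift identity
\begin{equation}\label{eq:shift}
\E\big[e^{b\cdot\xi-|b|^2/2}\psi(\xi)\big]=\E\,\psi(\xi+b).
\end{equation}
The second is concentration \cite{blm}: if $\psi$ is $\ell$-Lipschitz, then for all real $\lambda$,
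\begin{equation}\label{eq:conc}
\E e^{\lambda(\psi-\E\psi)}\le e^{\lambda^2\ell^2/2},\qquad \operatorname{Var}\psi\le\ell^2 .
\end{equation}

\subsection{A comparison inequality}

\begin{lemma}\label{le:comp}
Let $\Psi:\R^d\to\R$ be smooth, convex and Lipschitz. Let $f_i(\xi)$ be proportional to $e^{b_i\cdot\xi-\Psi(\xi)}$, with $\E f_i=1$. Then $\E\max_if_i\le\cN$.
\end{lemma}

Mourtada \cite{mourtada} proved that $\cN$ cannot increase when the points $b_i$ are contracted, and Aishwarya and Li \cite{al} proved an entropic counterpart. The proof below uses the same type of Slepian--Kahane comparison \cite{kahane}, with a random contraction given by the F\"ollmer drifts \cite{lehec} of the densities $f_i$.

\emph{Proof.} For $\tau\in(0,1]$ define $\Psi_\tau(y)=-\ln\E e^{-\Psi(y+\sqrt\tau\xi)}$. This function is convex by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{prekopa}. The function $|y|^2/(2\tau)-\Psi_\tau(y)$ is the logarithm of a Laplace transform, so it is convex too. Hence $0\preceq\nabla^2\Psi_\tau\preceq I/\tau$.

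Let $Y_t$ be a standard Brownian motion in $\R^d$, and put $\tau=1-t$. The positive martingales $M_i(t)=\E[f_i(Y_1)\mid Y_t]$ start at $1$. By Eq.~\eqref{eq:shift}, $M_i(t)$ is a deterministic multiple of $\exp[b_i\cdot Y_t-\Psi_\tau(Y_t+\tau b_i)]$. Thus
\[
dM_i=M_i\,g_i\cdot dY_t,\qquad g_i=b_i-\nabla\Psi_\tau(Y_t+\tau b_i).
\]
The map $b\mapsto b-\nabla\Psi_\tau(Y_t+\tau b)$ has a symmetric Jacobian between $0$ and $I$. Therefore
\begin{equation}\label{eq:contr}
|g_i-g_j|\le|b_i-b_j| .
\end{equation}

For $r\ge2$ and $v\in(0,\infty)^S$, let
\[
\Phi_\tau(v)=\E\Big\|\big(v_ie^{\sqrt\tau\,b_i\cdot\xi-\tau|b_i|^2/2}\big)_{i\le S}\Big\|_r .
\]
On the positive orthant, the $\ell^r$ norm is homogeneous of degree one and has nonpositive mixed second derivatives. Both properties pass to $\Phi_\tau$. So $\partial_{ij}\Phi_\tau\le0$ for $i\ne j$, and $\sum_jv_j\partial_{ij}\Phi_\tau=0$. The latter identity gives, for any vectors $u_i$,
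\[
\frac12\sum_{i,j}v_iv_j\,(u_i\cdot u_j)\,\partial_{ij}\Phi_\tau
=-\frac14\sum_{i,j}v_iv_j\,|u_i-u_j|^2\,\partial_{ij}\Phi_\tau .
\]
For $u_i=b_i$, the left side equals $\partial_\tau\Phi_\tau$ by the backward Kolmogorov equation. By It\^o's formula and Eq.~\eqref{eq:contr}, the drift of $\Phi_{1-t}(M(t))$ is
\[
\frac14\sum_{i\ne j}M_iM_j\big(|b_i-b_j|^2-|g_i-g_j|^2\big)\,\partial_{ij}\Phi_{1-t}(M)\le0 .
\]
This process is a nonnegative local supermartingale, continuous up to $t=1$. Fatou's lemma yields
\[
\E\max_if_i\le\E\|M(1)\|_r\le\Phi_1(1,\dots,1)\le S^{1/r}\cN .
\]
Letting $r\to\infty$ completes the proof. \hfill$\square$

At an interior fixed point, apply the lemma with $\Psi=\ln Z$ and $f_i=W_i/Z=P_i/x_i$. The function $\ln f_i$ is $2\rho$-Lipschitz, and $\E\ln f_i\le0$ by Jensen's inequality. Using also Eq.~\eqref{eq:conc}, we get
\begin{equation}\label{eq:trG}
\tr G=\E\sum_iP_if_i\le\cN,\qquad \frac{G_{ii}}{x_i}=\E f_i^2\le e^{8\rho^2}.
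\end{equation}

\subsection{Response to the baseline payoffs}

We now prove Theorem~\ref{th:excl}. Consider the cube of baselines of side $2\delta$ on which the community has an interior fixed point. This point is unique and has an invertible Jacobian, so it depends smoothly on $\alpha$.

Set the time derivatives in Eq.~\eqref{eq:lin} to zero, and put $L=G^{-1}-I$. The matrix $L$ is positive semidefinite, and positive definite on $\mathcal E$. We find $y=L(X^{1/2}\Delta\alpha+\tilde B\Delta m)$ and $\tilde B^Ty=0$. Hence
\[
y=JX^{1/2}\Delta\alpha,\qquad J=L-L\tilde B(\tilde B^TL\tilde B)^{-1}\tilde B^TL\succeq0 .
\]
In particular, $\partial\ln x_i/\partial\alpha_i=J_{ii}$. The matrix $J+I$ differs from $G^{-1}$ by a matrix of rank at most $d$.

To handle very rare strategies, put $\eta=e^{-8\rho^2}/S$ and $\Lambda=\operatorname{diag}\big(x_i/(x_i+\eta)\big)$. Define
\[
\hat G=\Lambda^{-1/2}G\Lambda^{-1/2},\qquad T=\Lambda^{1/2}(J+I)\Lambda^{1/2}.
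\]
By Eq.~\eqref{eq:trG}, $\tr\hat G=\sum_iG_{ii}(1+\eta/x_i)\le\cN+1\le2\cN$. The positive matrix $T$ agrees with $\hat G^{-1}$ on a subspace of dimension at least $S-d$. Choose orthonormal vectors $u_1,\dots,u_{S-d}$ in that subspace. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:trT}
\tr T\ge\sum_lu_l^T\hat G^{-1}u_l\ge\sum_l\frac1{u_l^T\hat Gu_l}
\ge\frac{(S-d)^2}{\tr\hat G}\ge\frac{S(S-2d)}{2\cN}.
\end{equation}
This holds at every point of the cube. On the other hand,
\[
\tr T\le S+\sum_i\frac{\partial}{\partial\alpha_i}\ln(x_i+\eta).
\]
We average over the cube, integrating the $i$th term first in $\alpha_i$. Since $0<x_i<1$, the average of that term is at most $\ln(1+1/\eta)/(2\delta)\le(8\rho^2+\ln2S)/(2\delta)$. Comparison with Eq.~\eqref{eq:trT} proves Eq.~\eqref{eq:excl}.

\subsection{The exponent}

Suppose now that $|b_i|^2\le K^2d$. We bound $\cN$ by Arimoto's method \cite{arimoto}. Let $\varphi_i$ be the density of $b_i+\xi$, and let $\varphi$ be the centered Gaussian density with covariance $(1+K^2)I$. Take $\lambda\in(0,1)$ and $\beta=1/(1-\lambda)$. Gaussian integration gives
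\[
\frac1{\beta-1}\ln\int\varphi_i^\beta\varphi^{1-\beta}
=Cd-\frac{d}{2(\beta-1)}\ln\frac{1+\beta K^2}{1+K^2}+\frac{\beta|b_i|^2}{2(1+\beta K^2)}
\le\Big(C+\frac\lambda2\Big)d ,
\]
where we used $\ln u\ge1-1/u$. By Jensen's inequality under the density $\varphi$,
\[
\cN=\int\max_i\varphi_i\le\Big(\sum_i\int\varphi_i^\beta\varphi^{1-\beta}\Big)^{1/\beta}
\le S^{1-\lambda}e^{\lambda(C+\lambda/2)d}.
\]
Combining this with Eq.~\eqref{eq:excl} and $\cN\ge1$, we obtain
\begin{equation}\label{eq:conv}
\ln S\le Cd+\frac{\lambda d}2+\frac1\lambda\ln\Big(2d+2+\frac{8K^2d+\ln2S}{\delta}\Big).
\end{equation}
For fixed $\delta$, the choice $\lambda=1/2$ shows that $\ln S=O(d)$. The choice $\lambda=\sqrt{(\ln d)/d}$ then gives
\[
\ln S_d(\delta)\le Cd+O(\sqrt{d\ln d}),
\]
which is the upper bound in Theorem~\ref{th:cap}. If instead $\ln S\ge(C+\lambda)d$ for a fixed $\lambda\in(0,1)$, Eq.~\eqref{eq:conv} forces $\delta$ to be exponentially small in $d$.

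\section{Communities that approach the capacity}

We prove the lower bound in Theorem~\ref{th:cap}. Fix $R\in(0,C)$, and put $\kappa=(C-R)/2$ and $\rho=K\sqrt d$. Throughout, $d$ is sufficiently large.

\subsection{The code}

We claim that there is a set $\mathcal C$ of $M=\lceil e^{Rd}\rceil$ distinct points $b_j$ on the sphere of radius $\rho$ such that
\begin{equation}\label{eq:code}
\Pr\Big[\sum_{j\in\mathcal C\setminus\{i\}}e^{b_j\cdot(b_i+\xi)}\le e^{\rho^2-\kappa d}\Big]\ge\frac34
\qquad\text{for every }i\in\mathcal C .
\end{equation}
This follows from Shannon's random coding argument \cite{shannon}. Draw $2M$ independent uniform points on the sphere. With probability $1-o(1)$, the vector $y=b_i+\xi$ satisfies $|y|^2\le(1+K^2)d+d^{2/3}$. A coordinate of a uniform unit vector has density $e^{o(d)}(1-t^2)^{(d-3)/2}$, and
\[
\max_{|t|<1}\Big[K\sqrt{1+K^2}\,t+\tfrac12\ln(1-t^2)\Big]=K^2-C .
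\]
For such $y$ and $j\ne i$, the mean of $e^{b_j\cdot y}$ over $b_j$ is therefore at most $e^{\rho^2-Cd+o(d)}$. By Markov's inequality, the event in Eq.~\eqref{eq:code} fails with probability $o(1)$, averaged over the points. Hence, in some realization, at least $M$ indices satisfy Eq.~\eqref{eq:code}. Keeping only $M$ of these indices can only decrease the sums.

\subsection{The community}

Let $\mathcal B$ be the ball $|y|^2\le(1+K^2/2)d$. By Eq.~\eqref{eq:conc}, there is $\nu=\nu(K)>0$ such that
\begin{equation}\label{eq:ball}
\Pr[\xi\notin\mathcal B]\le e^{-\nu d},\qquad \Pr[\xi+b_j\in\mathcal B]\le e^{-\nu d}\quad(j\in\mathcal C).
\end{equation}
Fix a constant $\zeta>0$ with
\begin{equation}\label{eq:zeta}
\zeta<\min\Big\{1,\frac1{2k},\frac{\nu}{6K}\Big\},\qquad \Big(\frac{K^2}2+6K\Big)\sqrt\zeta<\kappa .
\end{equation}
The community has two groups of strategies. The \emph{specialists} have vectors $b_j$, $j\in\mathcal C$, and baselines $\alpha_j=-\rho^2/2+2K\zeta d$. The $2d$ \emph{anchors} have vectors $\pm he_\mu$ and baselines $0$, where $h=d^{1/4}$ and the $e_\mu$ are the coordinate vectors. All these vectors are distinct, span $\R^d$, and satisfy $|c_i|^2\le d$.

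Perturb the baselines arbitrarily by at most $\delta$. Let $(x,m)$ be a saddle point of $U$ with $m$ restricted to $[-\zeta,\zeta]^d$. Then Eq.~\eqref{eq:sat} holds and $p=x$. We show below that every $x_i>0$ and every $|m_\mu|<\zeta$. It follows that $B^Tx=\nabla_mU=0$, so $(x,m)$ is an interior fixed point. All estimates are uniform in the perturbation and in the strategy or resource considered.

Write $Z=\ZA+\ZC$ for the contributions of anchors and specialists, viewed as functions of $\xi$. Since $|b_j\cdot m|\le K\zeta d$, a specialist has
\begin{equation}\label{eq:Wj}
W_j=e^{\tau_j}e^{b_j\cdot\xi-\rho^2/2},\qquad K\zeta d-\delta\le\tau_j\le3K\zeta d+\delta .
\end{equation}

\subsection{The specialists are collectively rare}

Two opposite anchors satisfy $W_++W_-\ge2e^{-\delta}$, so Eq.~\eqref{eq:sat} gives $\E[1/Z]\le e^\delta$. Equations~\eqref{eq:shift} and \eqref{eq:ball}--\eqref{eq:Wj} give $\E[\ZC\mathbf 1_{\mathcal B}]\le e^{\delta-\nu d/2}$. The total frequency of the specialists is $u=\E[\ZC/Z]$. Using $\ZC/Z\le(\ZC/Z)^{1/2}$ and the Cauchy--Schwarz inequality, we find
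\begin{equation}\label{eq:u}
u\le e^{-\nu d}+\big(\E[\ZC\mathbf 1_{\mathcal B}]\,\E[1/Z]\big)^{1/2}=O(e^{-\nu d/4}).
\end{equation}
The anchors thus make up at least half of the population, which implies
\begin{equation}\label{eq:ZA}
|\ln\ZA(y)|\le\ln2+\delta+h(\zeta+|y|).
\end{equation}
Since $h\sqrt d=o(d)$, Eq.~\eqref{eq:conc} yields
\begin{equation}\label{eq:ZAmom}
\E\,\ZA(\xi+b)^{-r}\le e^{o(d)}\qquad(|b|\le\rho,\ 0\le r\le4).
\end{equation}

\subsection{Every specialist is present}

Let $t=1-\sqrt\zeta$. If $x_j>0$, Eqs.~\eqref{eq:shift}, \eqref{eq:Wj} and \eqref{eq:ZAmom} give
\[
x_j=\E P_j\le\E P_j^{\,t}\le x_j^t\,\E(W_j/\ZA)^t\le x_j^t\,e^{t\tau_j-t(1-t)\rho^2/2+o(d)} .
\]
Hence $\ln x_j\le-\rho^2/2+(K^2/2+3K)\sqrt\zeta\,d+o(d)$. By Eq.~\eqref{eq:zeta}, every specialist satisfies
\[
x_jW_j(y)\le e^{b_j\cdot y-\rho^2+\kappa d}\qquad\text{for all }y .
\]

Suppose that $x_i=0$ for some specialist $i$. By Eq.~\eqref{eq:code}, $\ZC(\xi+b_i)\le1$ with probability at least $3/4$. By Eq.~\eqref{eq:ZA}, $\ZA(\xi+b_i)\le e^{o(d)}$ with probability $1-o(1)$. Therefore
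\[
\E[W_i/Z]=e^{\tau_i}\,\E[1/Z(\xi+b_i)]\ge e^{K\zeta d-o(d)}>1,
\]
which contradicts Eq.~\eqref{eq:sat}.

\subsection{Every anchor is present}

For an anchor $i$, put $r_i=\E[W_i/\ZA]$. We have $\E W_i^4=e^{o(d)}$, so Eqs.~\eqref{eq:u} and \eqref{eq:ZAmom} give
\begin{equation}\label{eq:ri}
0\le r_i-\E[W_i/Z]=\E\Big[\frac{W_i}{\ZA}\,\frac{\ZC}{Z}\Big]
\le\big(u\,\E(W_i/\ZA)^2\big)^{1/2}=o(1).
\end{equation}
Suppose that $x_i\le e^{-h^2}$. The event $\max_\mu|\xi_\mu|\le h/8$ has probability $1-o(1)$. Every other anchor $j$ has $b_j\cdot b_i\le0$, so on this event
\[
\ZA(\xi+b_i)\le2e^{\delta+h\zeta+h^2/8}.
\]
Equation~\eqref{eq:shift} then gives $r_i\ge e^{3h^2/8-O(h)}$, which contradicts Eqs.~\eqref{eq:sat} and \eqref{eq:ri}. Consequently every anchor satisfies
\begin{equation}\label{eq:anch}
x_i>e^{-\sqrt d},\qquad r_i=1+o(1).
\end{equation}

\subsection{Every resource is balanced}

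Suppose that $m_\mu=\zeta$; the case $m_\mu=-\zeta$ is symmetric. Label the anchors $\pm he_\mu$ by $\pm$. Minimality in $m_\mu$ requires
\[
0\ge\partial_{m_\mu}U=h(x_+-x_-)+O(\rho u).
\]
By Eqs.~\eqref{eq:u} and \eqref{eq:anch}, it follows that
\begin{equation}\label{eq:xpm}
x_+\le(1+o(1))\,x_- .
\end{equation}
Write $x_\pm W_\pm=we^{\pm h(\xi_\mu+t)}$ with $w>0$, where now
\begin{equation}\label{eq:t}
t=\zeta+\frac{\ln(x_+/x_-)+\alpha_+-\alpha_-}{2h}
\end{equation}
and $\alpha_\pm$ are the perturbed baselines. Then $\ZA=2w\cosh[h(\xi_\mu+t)]+Z'$, with $Z'$ independent of $\xi_\mu$.

If $t\le0$, pairing $\xi_\mu$ with $-\xi_\mu$ shows that $\E[e^{h\xi_\mu}/\ZA]\ge\E[e^{-h\xi_\mu}/\ZA]$. This gives $r_+/r_-\ge e^{2h\zeta-2\delta}$, contrary to Eq.~\eqref{eq:anch}. Hence $t>0$.

Put $v=\xi_\mu+t$, and let $\chi(v)$ be the average over $Z'$ of $2w\cosh(hv)/[2w\cosh(hv)+Z']$. This is a nondecreasing function of $|v|$. The conditional mean of the sign of $v$, given $|v|$, is $\tanh(t|v|)$. Therefore
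\begin{equation}\label{eq:assoc}
\frac{x_+r_+-x_-r_-}{x_+r_++x_-r_-}
=\frac{\E[\chi(v)\tanh(h|v|)\tanh(t|v|)]}{\E\chi(v)}
\ge\E[\tanh(h|v|)\tanh(t|v|)],
\end{equation}
because two nondecreasing functions of $|v|$ have nonnegative covariance.

The right side is positive. Together with Eqs.~\eqref{eq:anch} and \eqref{eq:xpm}, this gives $x_+/x_-=1+o(1)$. The left side of Eq.~\eqref{eq:assoc} is then $o(1)$. But Eq.~\eqref{eq:t} gives $t=\zeta+o(1)$, so the right side tends to $\E\tanh(\zeta|\xi_\mu+\zeta|)>0$. This contradiction shows that $|m_\mu|<\zeta$.

The community is thus $\delta$-robust, and $S_d(\delta)\ge e^{Rd}$ for large $d$. Since $R<C$ was arbitrary, Theorem~\ref{th:cap} is proved.

\section{Diversity of a random pool}

We prove Theorem~\ref{th:pool} by estimating the saddle value $U^*=U(x^*,m^*)$ from both sides. The estimates adapt arguments from rate-distortion theory \cite{cover} and the random energy model \cite{derrida}. The function $F$ is strictly concave, with $F'(0^+)=+\infty$ and $F'(\gamma^-)=-\infty$, so $R^*$ is well defined. Below, $o(1)$ denotes a term that tends to zero in probability.

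\subsection{Lower estimate}

Let $\mathcal I$ consist of the $\lceil e^{R^*d}\rceil$ strategies with the largest baselines. For fixed $t>0$, the number of $i$ with $\alpha_i\ge s\sigma_atd$ is binomial with mean $e^{(\gamma-t^2/2)d+o(d)}$. Hence
\[
\frac1d\min_{i\in\mathcal I}\alpha_i\ge s\sigma_a\sqrt{2(\gamma-R^*)}-o(1).
\]

The vectors $b_i$, $i\in\mathcal I$, are still independent and uniform on their sphere. Fix $0<t<t^*:=\sqrt{1-e^{-2R^*}}$. A spherical cap of angular radius $\arccos t$ has measure $(1-t^2)^{d/2}e^{o(d)}$. The probability that it contains none of these vectors is therefore doubly exponentially small in $d$. Take a union bound over a $1/d$-net of the unit sphere with at most $(3d)^d$ points. With probability tending to one,
\[
\max_{i\in\mathcal I}b_i\cdot y\ge K\sqrt d\,(t-1/d)\,|y|\qquad\text{for all }y\in\R^d .
\]

By Eq.~\eqref{eq:conc}, $\E|m^*+\xi|\ge(d+|m^*|^2-1)^{1/2}$, and we know that $|m^*|^2\le d/(4k^2)$. Compare $x^*$ with the uniform composition on $\mathcal I$, and bound $Z$ below by its largest term. Letting $t\uparrow t^*$, we get
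\begin{equation}\label{eq:low}
\frac{U^*}d\ge F(R^*)+Kt^*\Big(\sqrt{1+|m^*|^2/d}-1\Big)-o(1).
\end{equation}

\subsection{Upper estimate}

At the saddle point, let $\iota$ be the strategy of the parent, so that $\Pr[\iota=i\mid\xi]=P_i$. Its law is $x^*$. Denote the mutual information between $\iota$ and $\xi$ by $R_1d$, and put $R_2=H(x^*)/d$. Then $0\le R_1\le R_2\le\gamma$. Averaging the identity $\ln Z=\sum_iP_i[\ln W_i-\ln(P_i/x_i^*)]$, with the sum over the support of $x^*$, gives
\begin{equation}\label{eq:id}
U^*=\sum_ix_i^*\alpha_i+(B^Tx^*)\cdot m^*+\E[b_\iota\cdot\xi]-R_1d .
\end{equation}
The second term is nonpositive by saturation.

For the third term, put $\hat\xi=\E[\xi\mid\iota]$. The Gaussian maximizes differential entropy at a given second moment, which implies $\E|\xi-\hat\xi|^2\ge de^{-2R_1}$. Hence $\E|\hat\xi|^2\le d(1-e^{-2R_1})$ and
\[
\E[b_\iota\cdot\xi]=\E[b_\iota\cdot\hat\xi]\le Kd\sqrt{1-e^{-2R_1}} .
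\]

For the first term, fix $\beta>0$. The Gibbs variational inequality and Markov's inequality give
\[
\frac\beta d\sum_ix_i^*\alpha_i+R_2\le\frac1d\ln\sum_ie^{\beta\alpha_i}
\le\gamma+\frac{\beta^2s^2\sigma_a^2}2+o(1).
\]
The infimum over $\beta$ of $(\gamma-R_2)/\beta+\beta s^2\sigma_a^2/2$ is $s\sigma_a\sqrt{2(\gamma-R_2)}$. By compactness, finitely many values of $\beta$ approximate it to any given accuracy, uniformly in $R_2\in[0,\gamma]$. Substituting these bounds into Eq.~\eqref{eq:id}, we obtain
\begin{equation}\label{eq:up}
\frac{U^*}d\le F(R_1)-s\sigma_a\Big[\sqrt{2(\gamma-R_1)}-\sqrt{2(\gamma-R_2)}\Big]+o(1).
\end{equation}

Compare Eqs.~\eqref{eq:low} and \eqref{eq:up}. The difference $F(R^*)-F(R_1)$, the term containing $m^*$, and the bracket in Eq.~\eqref{eq:up} are all nonnegative, so each tends to zero in probability. Hence $R_1\to R^*$, $R_2\to R^*$ and $|m^*|^2/d\to0$. This proves Theorem~\ref{th:pool}.

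\end{document}
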